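# Sharp conditions for almost sure consistency of the wavelet regression estimator with errors that are NOD up to a fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet estimator in fixed-design regression when the errors have only the same $r$-dimensional marginals as a negatively orthant dependent (NOD) vector. The errors are centred and stochastically dominated by a variable with a finite $p$th moment, the design has mesh $O(1/n)$, and the resolution satisfies $2^m=O(n^\beta)$. For every $\beta\in[1/4,1)$ we determine all pairs $(r,p)$ that guarantee almost sure consistency over this class, both at an interior point and uniformly on interior intervals. We also find the exact worst-case exponent in the almost sure rate of the stochastic error. For $\beta=1/3$ and $p=3/2$, pointwise consistency needs exactly $r\ge5$, and uniform consistency needs exactly $r\ge6$. This strengthens a theorem of Ding, who assumed full NOD and moments of order greater than $3/2$.

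## 1. Introduction

We observe
$$Y_i=g(x_i)+\vartheta_i,\qquad 1\le i\le n,\tag{1.1}$$
where $g$ is an unknown function on $[0,1]$. The nonrandom design $0\le x_1\le\dots\le x_n\le1$ may change with $n$, while the errors come from one sequence $\{\vartheta_i\}$.

Put $s_0=0$, $s_n=1$, $s_i=(x_i+x_{i+1})/2$ for $0<i<n$, and $\Gamma_i=[s_{i-1},s_i)$. For a scaling function $\phi$ and a resolution $m=m(n)$, the estimator of Antoniadis et al. [3] is
$$\widehat g(x)=\sum_{i=1}^n w_{ni}(x)Y_i,\qquad w_{ni}(x)=\int_{\Gamma_i}E_m(x,s)\,ds,\tag{1.2}$$
where $E_m(x,s)=2^m\sum_{z\in\mathbb Z}\phi(2^mx-z)\phi(2^ms-z)$.

**Definition 1.1** (see [14]). Random variables $Z_1,\dots,Z_n$ are *negatively orthant dependent* (NOD) if, for all real $t_i$,
$$\mathrm P\Big(\bigcap_i\{Z_i>t_i\}\Big)\le\prod_i\mathrm P(Z_i>t_i),\qquad \mathrm P\Big(\bigcap_i\{Z_i\le t_i\}\Big)\le\prod_i\mathrm P(Z_i\le t_i).$$
A sequence is NOD if all its finite subfamilies are.

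Ding [8, Theorem 2.1] obtained pointwise almost sure consistency of $\widehat g$ for centred NOD errors when $2^m=O(n^{1/3})$ and $\sup_i\mathrm E|\vartheta_i|^t<\infty$ for some $t>3/2$. Consistency of $\widehat g$ has also been studied by Ding et al. [10] for extended negatively dependent (END) errors and by Ding and Chen [9] for widely orthant dependent errors. He and Chen [12] treated $m$-END errors and obtained rates close to $n^{-1/3}$.

For related strong laws for weighted sums, see Yi et al. [21], Wu and Wang [20], Chen and Sung [6] and Zhu et al. [22]. The role of the moment of order $1/\alpha$ for averages of $n^\alpha$ consecutive independent variables goes back to Chow [7].

These works assume inequalities for arbitrarily many errors at once, or Rosenthal-type moment inequalities. To our knowledge, they do not determine how much of the joint distribution matters for almost sure consistency. We measure this as follows.

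**Definition 1.2.** Let $r\ge2$ be an integer. A vector $(Z_1,\dots,Z_n)$ is *NOD up to order $r$*, written $\mathrm{NOD}_r$, if there is an NOD vector $(Z_1',\dots,Z_n')$ such that $(Z_i)_{i\in S}$ and $(Z_i')_{i\in S}$ have the same law whenever $|S|\le r$. A sequence is $\mathrm{NOD}_r$ if all its initial segments are.

NOD sequences are $\mathrm{NOD}_r$ for every $r$, and $r$-wise independent sequences are $\mathrm{NOD}_r$.

We prove pointwise and uniform almost sure rates under $\mathrm{NOD}_r$ for every resolution exponent $\beta\in(0,1)$. For $\beta\ge1/4$ we show that the resulting consistency conditions and rate exponents are optimal. Sharp tail bounds for a single sum, such as those of Peled et al. [16], do not give this converse, because a divergent series of tail probabilities is compatible with almost sure convergence. We therefore construct one error sequence that produces a large deviation infinitely often.

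Section 2 states the results, Section 3 contains the lemmas, and Section 4 gives the main proofs. The letters $c,C$ denote positive constants that do not depend on the sample size and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$, and $a\wedge b=\min(a,b)$.

## 2. Assumptions and main results

Fix $\beta\in(0,1)$, $p>1$ and an integer $r\ge2$. We use the following assumptions.

**(A1)** $\phi$ is continuous, vanishes outside $[-L,L]$ for some integer $L\ge1$, and $\sum_z\phi(u-z)=1$ for all $u$.

**(A2)** $\max_i(s_i-s_{i-1})=O(n^{-1})$.

**(A3)** $m\to\infty$ and $2^m=O(n^\beta)$.

**(A4)** $\{\vartheta_i\}$ is $\mathrm{NOD}_r$ and $\mathrm E\vartheta_i=0$. Moreover, $\sup_i\mathrm P(|\vartheta_i|>t)\le C\,\mathrm P(|X|>t)$ for all $t\ge0$, where $\mathrm E|X|^p<\infty$.

Write $D_n(x)=\widehat g(x)-\mathrm E\widehat g(x)=\sum_iw_{ni}(x)\vartheta_i$. We treat two cases together.

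- **Pointwise case:** $\|D_n\|=|D_n(x_0)|$ for a fixed $x_0\in[0,1]$, with $\tau=1$ and $\kappa=1/r$.
- **Uniform case:** $\|D_n\|=\sup_{0\le x\le1}|D_n(x)|$, with $\tau=1+\beta$ and $\kappa=(1+\beta)/(r+1)$.

Put $\alpha=1-\beta$, $\ell=\lfloor r/2\rfloor$, $\ell'=r-\ell$, and
$$\rho_1=\alpha-\frac1p,\qquad \rho_2=\alpha\Big(1-\frac1p\Big)-\kappa,\qquad \rho_3=\Big(1-\frac1{p\wedge2}\Big)\Big(\alpha-\frac\tau\ell\Big).$$

**Theorem 2.1.** *Assume* (A1)–(A4). *If $0\le\rho\le\min(\rho_1,\rho_2)$ and $\rho<\rho_3$, then*
$$n^\rho\|D_n\|\to0\quad a.s.$$

**Theorem 2.2.** *Assume* (A1), *and let $x_0\in(0,1)$, $m=\lfloor\beta\log_2n\rfloor$ and $\rho\ge0$. Suppose that one of the following holds:*

(a) $\rho>\rho_1$;

(b) $\rho>\rho_3$ *or* $\rho_3\le0$;

(c) $\rho>\alpha(1-1/p)-\min(\kappa,\beta)$.

*Then there are designs satisfying* (A2) *and $r$-wise independent, identically distributed, symmetric errors with finite $p$th moment such that*
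$$\limsup_{n\to\infty}n^\rho\|D_n\|>0\quad a.s.$$
*In the uniform case the supremum may be restricted to a suitable compact subinterval of $(0,1)$. If $\rho_3\le0$, each error may be taken to be normally distributed.*

In the corollaries, $g$ is continuous on $[0,1]$ and $x_0\in(0,1)$. *Pointwise consistency* means $\widehat g(x_0)\to g(x_0)$ a.s.; for this, continuity at $x_0$ is enough. *Uniform consistency* means that, almost surely, $\widehat g\to g$ uniformly on compact subintervals of $(0,1)$. A property is *guaranteed* if it holds for all designs, resolutions and errors satisfying (A2)–(A4).

**Corollary 2.1.** *Assume* (A1) *and $1/4\le\beta<1$. Pointwise consistency is guaranteed if and only if*
$$\alpha p\ge1,\qquad \alpha r\Big(1-\frac1p\Big)\ge1,\qquad \alpha\Big\lfloor\frac r2\Big\rfloor>1.$$
*Uniform consistency is guaranteed if and only if*
$$\alpha p\ge1,\qquad \alpha(r+1)\Big(1-\frac1p\Big)\ge1+\beta,\qquad \alpha\Big\lfloor\frac r2\Big\rfloor>1+\beta.$$
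*In either case, when these conditions hold, $\min(\rho_1,\rho_2,\rho_3)$ is the supremum of the $\rho$ for which $n^\rho\|D_n\|\to0$ a.s. is guaranteed.*

**Corollary 2.2.** *Assume* (A1) *and $\beta=1/3$. Consistency is guaranteed for exactly the following moments.*

| Order | Pointwise | Uniform |
|---|---|---|
| $r=2,3$ | no $p$ | no $p$ |
| $r=4$ | $p\ge8/5$ | no $p$ |
| $r=5$ | $p\ge3/2$ | no $p$ |
| $r\ge6$ | $p\ge3/2$ | $p\ge3/2$ |

Definition 1.2 implies that any $r$ of the errors are NOD. For $\beta\ge1/3$ this weaker property does not suffice, however large $r$ is.

**Theorem 2.3.** *Assume* (A1), *and let $1/3\le\beta<1$, $x_0\in(0,1)$ and $m=\lfloor\beta\log_2n\rfloor$. For every $r\ge2$ there are designs satisfying* (A2) *and centred $\pm1$-valued errors, any $r$ of which are NOD, such that $\limsup_n|D_n(x_0)|>0$ a.s.*

**Remark 2.1.** The hypotheses of [8, Theorem 2.1] imply (A1)–(A4) with $\beta=1/3$, $p=3/2$ and every $r$. Indeed, a continuous, compactly supported, orthonormal scaling function with integral one satisfies (A1). A uniform moment bound of order $t>3/2$ gives domination by a variable with tail $\min(1,Cu^{-t})$.

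Theorem 2.1 includes the endpoints $0$ and $1$. The corollaries omit them because the kernel may put mass outside $[0,1]$ there, which affects the bias.

**Remark 2.2.** For NOD errors, taking $r$ large gives the uniform rate $o(n^{-\rho})$ whenever $0\le\rho\le\alpha-1/p$ and $\rho<\alpha/2$.

Theorems 2.1 and 2.2 also give the exact consistency criterion and rate exponent for $\beta<1/4$, except possibly when $p<2$ and $4\le r<1/\beta$. We do not settle that range, nor the boundary rate $\rho=\rho_3>0$.

**Remark 2.3.** Necessity refers to the whole class of designs allowed by (A2), which is the design assumption of [8]. Special designs can behave better. For example, let $x_i=i/n$, let $\phi$ be Lipschitz, and let $p=1/\alpha<2$. Summation by parts gives
$$\sup_x|D_n(x)|\le Cn^{-\alpha}\max_{j\le n}|\vartheta_1+\dots+\vartheta_j|.$$
This tends to zero a.s. already for pairwise NOD errors, by the strong law in [11, Corollary 4.1].

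Our counterexamples use repeated design points, but this is inessential. One can separate the points while changing $\sum_i\sup_x|w_{ni}(x)-w_{ni}'(x)|$ from zero to at most $n^{-\rho-2}$, where $w_{ni}'$ are the new weights. This changes $n^\rho\|D_n\|$ by $o(1)$ a.s.

## 3. Some lemmas

**Lemma 3.1** ([18], [4]). *Let $Z_1,\dots,Z_n$ be NOD.*

(i) *If the $f_i$ are all nondecreasing or all nonincreasing, then the $f_i(Z_i)$ are NOD.*

(ii) *If the $Z_i$ are nonnegative, then $\mathrm E\prod Z_i\le\prod\mathrm EZ_i$.*

(iii) *If the $Z_i$ are centred and $q\ge2$, then $\mathrm E|\sum Z_i|^q\le C_q\{\sum\mathrm E|Z_i|^q+(\sum\mathrm EZ_i^2)^{q/2}\}$.*

By (i), the same transformations preserve $\mathrm{NOD}_r$.

The next lemma adapts standard tools of limited independence. The odd-degree polynomial in part (ii) has the form used in [16], and the symmetric polynomial in part (iii) comes from [17].

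**Lemma 3.2.** *Let $Z_1,\dots,Z_n$ be $\mathrm{NOD}_r$ with values in $[0,v]$. Put $S=\sum Z_i$, and suppose that $\mathrm ES\le\mu$ and $\sum\mathrm EZ_i^2\le\sigma^2$. Then, with $C$ depending only on $r$:*

(i) $\mathrm E(S-\mathrm ES)^{2b}\le C(\sigma^{2b}+\sigma^2v^{2b-2})$ *for integers* $1\le b\le\ell$;

(ii) $\mathrm E(S-\mathrm ES)_+^r\le C(\mu^{\ell'}+\mu)$ *if* $v=1$;

(iii) $\mathrm P(S>y)\le(2\mu/y)^b$ *for integers $1\le b\le r$ and $y\ge2rv$.*

*Proof.* The expectation of a polynomial of degree at most $r$ in the $Z_i$ can be computed using the NOD vector of Definition 1.2. Thus Lemma 3.1(iii) gives (i). For even $r$, part (ii) follows by taking $\sigma^2=\mu$.

For $r=2\ell+1$ we have $(S-\mathrm ES)_+^r\le S(S-\mathrm ES)^{2\ell}$, which is a polynomial of degree $r$. For the NOD vector, the Cauchy–Schwarz inequality and Lemma 3.1(iii) bound its expectation by
$$C(\mu^2+\mu)^{1/2}(\mu^{2\ell}+\mu)^{1/2}\le C(\mu^{\ell+1}+\mu).$$

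For (iii), let $\Pi$ be the sum of $Z_{i_1}\cdots Z_{i_b}$ over ordered tuples of distinct indices. Lemma 3.1(ii) gives $\mathrm E\Pi\le\mu^b$. On $\{S>y\}$, summing over one index at a time gives
$$\Pi\ge S(S-v)\cdots(S-(b-1)v)\ge(y/2)^b.$$
Markov's inequality completes the proof. □

**Lemma 3.3.** *Assume* (A1), (A2) *and $\mathrm E\vartheta_i=0$. If $2L2^{-m}\le x\le1-2L2^{-m}$, then*
$$|\mathrm E\widehat g(x)-g(x)|\le C\sup\{|g(y)-g(x)|:|y-x|\le2L2^{-m}+C/n\}.$$

*Proof.* By (A1), $\int\phi=1$, so $\int_{\mathbb R}E_m(x,s)\,ds=1$. Also $\int_{\mathbb R}|E_m(x,s)|\,ds\le C$, and $E_m(x,s)=0$ for $|x-s|>2L2^{-m}$. Hence $\sum_iw_{ni}(x)=1$ and $\sum_i|w_{ni}(x)|\le C$. Finally, $w_{ni}(x)\ne0$ implies $|x_i-x|\le2L2^{-m}+C/n$. □

The remaining lemmas are used for the counterexamples. Let $\nu$ be a large power of $4$, and put $k=\lceil\nu^\alpha\rceil$. A *unit* is an interval of integers consisting of a left *flank* of $k$ indices, a *core*, and a right flank of $k$ indices. A subset $A$ of a core is *admissible* if $k/4\le|A|\le k$ and every element of $A$ is adjacent to another element of $A$.

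**Lemma 3.4.** *Assume* (A1), *and let $x_0\in(0,1)$, $m=\lfloor\beta\log_2n\rfloor$ and $I_0=[x_0/2,(1+x_0)/2]$. There is $c_*\in(0,1/8]$ such that the following holds for all large $\nu$ and all $\nu<n\le2\nu$.*

*Take $W\le c_*\nu^\beta$ disjoint units in $(\nu/4,3\nu/4]$, numbered from left to right, with admissible sets $A_1,\dots,A_W$. Then there are a design with $\max_i|\Gamma_i|\le C/n$ and points $y_1=x_0,y_2,\dots,y_W\in I_0$ such that*
$$c/k\le w_{ni}(y_u)\le C/k\qquad(i\in A_u),$$
*and $w_{ni}(y_u)=0$ for every other index $i$ in one of the $W$ cores or outside the $u$th unit.*

*Proof.* By (A1) and the Cauchy–Schwarz inequality, $E_0(t,t)\ge1/(2L+1)$. The function $E_0$ is continuous and invariant under simultaneous integer shifts, so it is bounded below by a positive constant on a strip around the diagonal.

Put $h=\nu^{-\beta}$, so that $h/2\le2^{-m}\le2h$. For some $c_1\in(0,1]$,
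$$c/h\le E_m(y,s)\le C/h\quad(|y-s|\le c_1h),\qquad E_m(y,s)=0\quad(|y-s|>4Lh).$$

From the beginning of the first unit to the end of the last, prescribe
$$x_{i+1}-x_i=\begin{cases}5Lh/(k-1),&i,i+1\text{ in the same flank},\\ c_1h/k,&i,i+1\text{ in the same }A_u,\\0,&\text{otherwise}.\end{cases}$$
Let $y_u$ be the first design point of the $u$th core, and translate so that $y_1=x_0$. The prescribed points span a length of at most $W(10L+1)h$, so they lie in $I_0$ if $c_*$ is small. At least $\nu/4$ indices remain on each side. Space their design points evenly out to $x_1=0$ and $x_n=1$. All gaps are then $O(1/n)$.

For $i\in A_u$, the interval $\Gamma_i$ lies in $[y_u,y_u+c_1h]$ and has length between $c_1h/(2k)$ and $c_1h/k$. For the other indices of that core, $\Gamma_i$ is empty. For indices outside that unit, $\Gamma_i$ is at distance at least $5Lh$ from $y_u$. The kernel bounds now give the assertions. □

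Call a list of words $\omega^1,\dots,\omega^T\in\{1,\dots,Q\}^R$ an *array of strength $r$* if the letters of a uniformly chosen word are uniform and $r$-wise independent.

**Lemma 3.5** ([13], [1]). *For $R>r$, arrays of strength $r$ exist with the following parameters:*

(i) *$Q=R$ a power of $2$, and $T=Q^r$;*

(ii) *$Q=2$, $R+1$ a power of $2$, and $T=2(R+1)^\ell$.*

The first array lists the polynomials of degree less than $r$ over $\mathbb F_Q$. The second comes from binary BCH codes.

We now use the letters to select conditional laws. This way of obtaining prescribed marginals appears, for pairwise independence, in [5].

**Lemma 3.6.** *Let $1<p'\le2$, and let $\zeta$ have characteristic function $\exp(-|t|^{p'})$. Take an array of strength $r$ with parameters $R,Q,T$, where $Q\ge2$, and $Q=2$ if $p'=2$. Let $d\ge2$ be an integer.*

*There exist $r$-wise independent copies $\vartheta_1,\dots,\vartheta_{RQd}$ of $\zeta$, a variable $\Theta$ uniform on $\{1,\dots,T\}$, and nonrandom sets $A^1,\dots,A^T$ with the following properties. Each $A^t$ is a union of $R$ disjoint intervals of $d$ indices. For every $t$ and all numbers $b_i\in[1,M]$,*
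$$\mathrm P\Big(\sum_{i\in A^t}b_i\vartheta_i\ge cR(Qd)^{1/p'}\ \Big|\ \Theta=t\Big)\ge\frac12,$$
*provided $R\ge R_0(p',M)$. Here $c$ depends only on $p'$.*

*Proof.* Consider a row of $Qd$ independent copies of $\zeta$, divided into $Q$ consecutive cells of length $d$. Its *label* is the index of the cell with the largest sum. The label is almost surely unique and is uniformly distributed. Let $\mu_a$ be the law of the row given that its label is $a$.

Given $\Theta=t$, draw $R$ independent rows with laws $\mu_{\omega_1^t},\dots,\mu_{\omega_R^t}$ and concatenate them. Unconditionally, any $r$ labels are independent and uniform. Hence any $r$ rows are independent and have the original product law. In particular, the entries are $r$-wise independent copies of $\zeta$. Let $A^t$ consist of cell $\omega_y^t$ of row $y$, for $1\le y\le R$.

Fix $q\in(1,p')$. Independent copies $\zeta_a$ of $\zeta$ satisfy
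$$\mathrm E\max_{a\le Q}\zeta_a\ge cQ^{1/p'},\qquad \mathrm E\max_{a\le Q}|\zeta_a|^q\le CQ^{q/p'}.\tag{3.1}$$
For bounded $Q$, this follows from $\mathrm E\max(\zeta_1,\zeta_2)>0$ and $\mathrm E|\zeta|^q<\infty$. For large $Q$ and $p'<2$, it follows from $\mathrm P(\zeta>t)\asymp t^{-p'}$ for $t\ge1$, together with $\mathrm E(\max_a\zeta_a)^-\le\mathrm E|\zeta|$.

Condition on $\Theta=t$, and let $Z_y$ be the contribution of row $y$ to the weighted sum. The entries of the selected cell are exchangeable, and their sum has mean $d^{1/p'}\mathrm E\max_a\zeta_a$. Therefore $\mathrm EZ_y\ge c(Qd)^{1/p'}$.

Apply the coefficients of this cell to each cell of an unconditioned row. This produces $Q$ independent copies of $(\sum b_i^{p'})^{1/p'}\zeta$, where the sum has $d$ terms. By symmetry among the cells, $Z_y$ has the law of the copy selected by the label. Hence (3.1) gives $\mathrm E|Z_y|^q\le CM^q(Qd)^{q/p'}$.

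The $Z_y$ are conditionally independent, so the von Bahr–Esseen inequality [19] gives
$$\mathrm E\Big|\sum_y(Z_y-\mathrm EZ_y)\Big|^q\le2\sum_y\mathrm E|Z_y-\mathrm EZ_y|^q.$$
Thus $\sum_yZ_y$ is below half its mean with probability at most $CM^qR^{1-q}$. This is at most $1/2$ for large $R$. □

## 4. Proofs of the main results

***Proof of Theorem 2.1.*** If $p<2$, put $q=p$. If $p\ge2$, take $q\in(1,2)$ sufficiently close to $2$. With $\lambda=\alpha(1-1/q)-\rho$, the hypotheses then give
$$\lambda>\Big(1-\frac1q\Big)\frac\tau\ell.\tag{4.1}$$
They also give $\lambda\ge\tau/r$, except possibly in the uniform case with $p<2$, where $\lambda\ge\tau/(r+1)$. For $p\ge2$ these assertions follow by continuity from $\alpha/2-\rho>\tau/(2\ell)\ge\tau/r$.

For large $j$, put
$$\nu=2^j,\quad k=\nu^\alpha,\quad B=\nu^{\alpha-\rho},\quad K=k^{1/q},\quad R=B/K=\nu^\lambda,\quad N=\nu^\tau.$$

*Step 1: reduction to finitely many weight vectors.* For $\nu/2<n\le\nu$,
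$$D_n(x)=\sum_z\phi(2^mx-z)\sum_ic_{nzi}\vartheta_i,\qquad c_{nzi}=2^m\int_{\Gamma_i}\phi(2^ms-z)\,ds.$$
For some constant $C_0$ we have $|c_{nzi}|\le C_0/k$ and $\sum_i|c_{nzi}|\le C_0$. For each $n$, only $O(1)$ values of $z$ contribute in the pointwise case, and $O(\nu^\beta)$ in the uniform case.

Let $\mathcal A$ be the family of vectors $(kc_{nzi}^{\pm}/C_0)_{i\le\nu}$, indexed by these pairs $(n,z)$ and by the sign, with zero entries for $i>n$. Then
$$|\mathcal A|\le CN,\qquad 0\le a_i\le1,\qquad \sum_ia_i\le k\quad(a\in\mathcal A).$$
It suffices to prove, for $\xi_i=\vartheta_i^+$ and for $\xi_i=\vartheta_i^-$, that
$$B^{-1}\max_{a\in\mathcal A}\Big|\sum_ia_i(\xi_i-\mathrm E\xi_i)\Big|\to0\quad\text{a.s. as }j\to\infty.\tag{4.2}$$
Each of these two sequences is $\mathrm{NOD}_r$.

We partition $\mathcal A$ into classes $\mathcal A_Q$, where $Q$ is either $R$ or one of the numbers $1,2,4,\dots$ below $R$. The partition will satisfy
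$$|\mathcal A_R|\le CR^r,\qquad |\mathcal A_Q|\le CN/Q\quad(Q<R).\tag{4.3}$$
Moreover, for $Q<R$, each $a\in\mathcal A_Q$ will be supported in an interval of at most $kQ$ indices.

If $\lambda\ge\tau/r$, take $\mathcal A_R=\mathcal A$ and leave the other classes empty. Otherwise we are in the uniform case, and
$$q=p,\qquad N\le R^{r+1},\qquad \nu\le B^q.\tag{4.4}$$
Let $J_{nz}$ be the interval of indices $i$ for which $[s_{i-1},s_i]$ meets $2^{-m}[z-L,z+L]$. Each $i$ lies in boundedly many of the $J_{nz}$, so $\sum_z|J_{nz}|\le C\nu$.

Assign the vectors arising from $(n,z)$ to the least $Q<R$ with $|J_{nz}|\le kQ$, and to $\mathcal A_R$ if there is no such $Q$. Membership in a class with $Q>1$ forces $|J_{nz}|>kQ/2$. Hence every class has at most $C\nu^2/(kQ)=CN/Q$ members, and (4.3) follows from (4.4). Every nonempty class with $Q<R$ also satisfies $kQ\le2\nu$.

*Step 2: truncation.* By (4.1), we can choose $\eta\in(0,q-1)$ so small that
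$$\theta:=\frac{r-(q+\eta)\ell'}{q-1}\ne0,\qquad \lambda(r+\theta)=\lambda\,\frac{q\ell-\eta\ell'}{q-1}>\tau.$$
Consequently, for some $\gamma>0$,
$$NR^{-q\ell/(q-1)}\le NR^{-r-\theta}=R^{-\gamma}.\tag{4.5}$$

Let $G(t)=\sup_i\mathrm P(\xi_i>t)$, so that $G(t)\le Ct^{-q}$. Define
$$\delta_j=\mathrm E\big[|X|^q\min(|X|/K,K/|X|)^\eta\big].$$
Since $K$ grows geometrically in $j$, we have $\sum_j\delta_j\le C\,\mathrm E|X|^q<\infty$. The expression inside the expectation is increasing in $|X|$, so Markov's inequality gives
$$kG(t)\le C\delta_j(K/t)^{q+\eta}\quad(t\le K),\qquad kG(t)\le C\delta_j(K/t)^{q-\eta}\quad(t\ge K).\tag{4.6}$$

Fix $\varepsilon\in(0,1)$; constants may now depend on $\varepsilon$. Set
$$H_Q=\Lambda(kQ/B)^{1/(q-1)}=\Lambda K(Q/R)^{1/(q-1)},\qquad V=\frac{\varepsilon B}{2r}.$$
Since $G(t)\le Ct^{-q}$, we can fix the constant $\Lambda\ge1$ so large that
$$kQ\int_{H_Q}^\infty G(t)\,dt\le\varepsilon B.\tag{4.7}$$
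For large $j$ we have $H_1\le H_Q\le\Lambda K\le V$.

Since $B\ge\nu^{1/p}$ and $\mathrm E|X|^p<\infty$, the series $\sum_j\nu G(V)$ converges. Thus, almost surely, $\max_{i\le\nu}\xi_i\le V$ for all large $j$.

Write $S_a(u,v)=\sum_ia_i(\xi_i\wedge v-\xi_i\wedge u)$. If $\max_{i\le\nu}\xi_i\le V$ and $a\in\mathcal A_Q$, then (4.7) with $Q=1$ gives
$$\Big|\sum_ia_i(\xi_i-\mathrm E\xi_i)\Big|\le|S_a(0,H_1)-\mathrm ES_a(0,H_1)|+S_a(H_1,H_Q)+S_a(H_Q,V)+\varepsilon B.\tag{4.8}$$
We bound the three random terms in turn.

*Step 3: small values.* The second moments of the summands of $S_a(0,H_1)$ add up to at most $CkH_1^{2-q}\le CBH_1$. Since $H_1\le B$, Lemma 3.2(i) with $b=\ell$ and (4.5) give
$$\sum_{a\in\mathcal A}\mathrm P\big(|S_a(0,H_1)-\mathrm ES_a(0,H_1)|>\varepsilon B\big)\le CN(H_1/B)^\ell\le CR^{-\gamma}.\tag{4.9}$$

*Step 4: intermediate values.* We have $S_a(H_1,H_Q)=\int_{H_1}^{H_Q}M_t\,dt$, where $M_t=\sum_ia_i\mathbf 1\{\xi_i>t\}$. The sequence $\delta_j$ is bounded. Hence (4.6) and Lemma 3.2(ii) yield, for $t\le\Lambda K$,
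$$\mathrm E(M_t-\mathrm EM_t)_+^r\le C\delta_j(K/t)^{(q+\eta)\ell'}.$$
By (4.7), $\mathrm ES_a(H_1,H_Q)\le\varepsilon B$. Markov's and Minkowski's inequalities therefore give
$$\begin{aligned}\mathrm P\big(S_a(H_1,H_Q)>2\varepsilon B\big)&\le C\delta_jB^{-r}\Big(\int_{H_1}^{H_Q}(K/t)^{(q+\eta)\ell'/r}\,dt\Big)^r\\&\le C\delta_jR^{-r}\{R^{-\theta}+(Q/R)^\theta\}.\end{aligned}$$
The last step uses $\theta\ne0$.

Now sum over $a$. By (4.5), the first term in braces contributes at most $C\delta_j$ in total. By (4.3), so does the second term for $a\in\mathcal A_R$.

For a nonempty class with $Q<R$, the second term contributes at most $C\delta_jF(Q)$, where
$$F(Q)=NQ^{-1}R^{-r}(Q/R)^\theta.$$
Here $\log F$ is affine in $\log Q$. Also $F(1)=R^{-\gamma}$, and $F(R)\le1$ by (4.4). Thus $F(Q)\le(Q/R)^\gamma$, whose sum over dyadic $Q<R$ is bounded. We conclude that
$$\sum_Q\sum_{a\in\mathcal A_Q}\mathrm P\big(S_a(H_1,H_Q)>2\varepsilon B\big)\le C\delta_j.\tag{4.10}$$

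*Step 5: large values.* For $a\in\mathcal A_R$, (4.6) gives $\mathrm ES_a(H_R,V)\le k\int_K^\infty G(t)\,dt\le C\delta_jK$. By Lemma 3.2(iii) with $b=r$,
$$\sum_{a\in\mathcal A_R}\mathrm P\big(S_a(H_R,V)>\varepsilon B\big)\le CR^r(\delta_j/R)^r\le C\delta_j.\tag{4.11}$$

Next let $Q<R$, with $\mathcal A_Q$ nonempty. Consider the intervals of $2\lceil kQ\rceil$ indices that begin just after a multiple of $\lceil kQ\rceil$, intersected with $[1,\nu]$. There are at most $C\nu/(kQ)$ such intervals $I$, each with at most $4kQ$ indices. Every $a\in\mathcal A_Q$ satisfies $a\le\mathbf 1_I$ for one of them. It is therefore enough to bound $S_I:=S_{\mathbf 1_I}$.

Put $K_Q=\Lambda(kQ)^{1/q}$. Since $K_Q/B\le\Lambda R^{1/q-1}$, we have $H_Q\le K_Q\le V$ for large $j$.

By (4.7) and Lemma 3.2(i), $S_I(H_Q,K_Q)$ has mean at most $4\varepsilon B$ and variance at most $CkQK_Q^{2-q}\le CK_Q^2$. Also $\mathrm ES_I(K_Q,V)\le CkQK_Q^{1-q}\le CK_Q$. Chebyshev's inequality and Lemma 3.2(iii) with $b=2$ now give
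$$\mathrm P\big(S_I(H_Q,V)>6\varepsilon B\big)\le C(K_Q/B)^2.$$
Summing over $I$ and using (4.4), we obtain
$$\mathrm P\Big(\max_{a\in\mathcal A_Q}S_a(H_Q,V)>6\varepsilon B\Big)\le C\nu B^{-q}(K_Q/B)^{2-q}\le CR^{-(2-q)(1-1/q)}.\tag{4.12}$$

There are $O(j)$ values of $Q$, and $R=2^{j\lambda}$ with $\lambda>0$. The bounds (4.9)–(4.12) are therefore summable over $j$ and $Q$. By the Borel–Cantelli lemma, almost surely the right side of (4.8) is at most $10\varepsilon B$ for all $a\in\mathcal A$ and all large $j$. Letting $\varepsilon\downarrow0$ along a sequence proves (4.2). □

***Proof of Theorem 2.2.*** The conclusion for one value of $\rho$ implies it for all larger values. The thresholds in (a)–(c) are less than $\alpha$, so we may assume $\rho<\alpha$.

For each large $\nu=4^j$, put $k=\lceil\nu^\alpha\rceil$ and place units in $(\nu/4,3\nu/4]$. Different cores, together with their auxiliary variables, will be independent. All errors outside the cores are independent of each other and of the cores, and have the same symmetric marginal law. We specify designs for certain $n\in(\nu,2\nu]$ and use $x_i=i/n$ for all other $n$. In the uniform case, let $\|\cdot\|$ now denote the supremum over $I_0$.

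It suffices to arrange that
$$\mathrm P\Big(\max_{\nu<n\le2\nu}\|D_n\|\ge c\nu^{-\rho}\Big)\ge c\quad\text{for all large }j.\tag{4.13}$$
Indeed, $\limsup n^\rho\|D_n\|>0$ then has positive probability. Changing finitely many errors changes $n^\rho\|D_n\|$ by $O(n^{\rho-\alpha})$. The blocks of errors indexed by $(4^{j-1},4^j]$ are independent, so Kolmogorov's zero–one law shows that the probability is one.

*Case* (a). Choose $p'>p$ with $\rho\ge\alpha-1/p'$. Let all errors be independent and symmetric, with $\mathrm P(|\vartheta_i|>t)=t^{-p'}$ for $t\ge1$. Take $\lfloor\nu/(6k)\rfloor$ units with cores of length $k$. For $n=\nu+u$, apply Lemma 3.4 to the $u$th unit alone, with its whole core as the admissible set.

The cores contain at least $\nu/7$ indices. With probability at least $1-e^{-1/7}$, one of them satisfies $|\vartheta_i|>\nu^{1/p'}$. Condition on all absolute values, and choose the first such $i$ and its sample size $n$. By symmetry of the sign of $\vartheta_i$, with conditional probability at least $1/2$,
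$$|D_n(x_0)|\ge w_{ni}(x_0)|\vartheta_i|\ge c\nu^{1/p'-\alpha}\ge c\nu^{-\rho}.$$
This proves (4.13).

*A common construction for* (b) *and* (c). We shall choose $p'$ and an array of strength $r$ with parameters $R,Q,T$. Put $W=1$ in the pointwise case and $W=\lfloor c_*\nu^\beta/Q\rfloor$ in the uniform case. The choices will satisfy
$$R\to\infty,\qquad R\le k/2,\qquad 2\le Q\le c_*\nu^\beta,\qquad T\le CW\nu.\tag{4.14}$$

Let $d=\lfloor k/R\rfloor$. Fill $W$ cores with independent copies of the vector in Lemma 3.6, with auxiliary variables $\Theta_1,\dots,\Theta_W$. The units fit, since together they use at most $2kQW\le\nu/2$ indices. The sets $A^t$ are admissible, because $d\ge2$ and $k/2\le Rd\le k$.

For $n=\nu+t$ with $1\le t\le\min(\nu,T)$, apply Lemma 3.4 with the copy of $A^t$ in every core. Let $y_{nu}$ be the resulting points, and let $U_{nu}$ be the contribution of the $u$th core to $D_n(y_{nu})$. Put
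$$\Delta=\frac{R(Qd)^{1/p'}}k\asymp Q^{1/p'}(R/k)^{1-1/p'}.$$
By Lemma 3.6, for a suitable $c>0$, the event
$$\{\Theta_u\le\nu\ \text{ and }\ U_{\nu+\Theta_u,u}\ge c\Delta\}$$
has probability at least $\frac12\min(1,\nu/T)\ge c/W$. These events are independent for different $u$. Hence at least one occurs with probability bounded away from zero.

Condition on all cores and auxiliary variables, and choose the first successful pair $(n,u)$. By Lemma 3.4, $D_n(y_{nu})-U_{nu}$ involves only errors outside the cores. It is conditionally symmetric, so it is nonnegative with conditional probability at least $1/2$. Thus (4.13) holds provided $\Delta\ge c\nu^{-\rho}$.

*Case* (b). Use Lemma 3.5(ii), with $R$ the largest integer of the form $2^v-1$ not exceeding $\min(k/2,\nu^{\tau/\ell})$. Then $T\le C\nu^\tau\le CW\nu$, so (4.14) holds.

If $\rho_3\le0$, then $R\asymp k$. Taking $p'=2$ gives normal marginals and $\Delta\asymp1$.

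If $\rho>\rho_3>0$, then
$$\Delta\asymp\nu^{-(1-1/p')(\alpha-\tau/\ell)}.$$
Take $p'=2$ when $p\ge2$, and take $p'\in(p,2)$ close to $p$ otherwise. The errors then have a finite $p$th moment, and $\Delta\ge c\nu^{-\rho}$.

*Case* (c). We may assume that (b) fails, so that $\alpha>\tau/\ell$ and $\rho\le\rho_3$. Put $\kappa'=\min(\kappa,\beta)$. Then $\kappa'\le\tau/(2\ell)<\alpha$. We must have $p<2$, since otherwise $\alpha(1-1/p)-\kappa'\ge\rho_3\ge\rho$, contrary to (c).

Use Lemma 3.5(i), with $Q=R$ the largest power of $2$ not exceeding $c_*\nu^{\kappa'}$. In the pointwise case, $T=Q^r\le\nu$. In the uniform case, $T=Q^r\le\nu^{1+\beta}/Q\le CW\nu$. Thus (4.14) holds, and
$$\Delta\asymp\nu^{\kappa'-\alpha(1-1/p')}.$$
For $p'\in(p,2)$ close to $p$, condition (c) gives $\Delta\ge c\nu^{-\rho}$. □

***Proof of Corollaries 2.1 and 2.2.*** By Lemma 3.3, the bias tends to zero in the required sense. The conditions displayed in Corollary 2.1 say that $\rho_1\ge0$, $\rho_2\ge0$ and $\rho_3>0$. Theorem 2.1 gives their sufficiency and the attainable rates.

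If $\rho_3\le0$, Theorem 2.2(b) shows that consistency is not guaranteed. If $\rho_3>0$, then $\ell>\tau/\alpha>1$, so $r\ge4$ and $r\beta\ge1$. In both the pointwise and the uniform case this gives $\kappa\le\beta$, and condition (c) becomes $\rho>\rho_2$. Theorem 2.2 therefore excludes every $\rho\ge0$ exceeding $\min(\rho_1,\rho_2,\rho_3)$. This proves Corollary 2.1.

Corollary 2.2 follows by substituting $\alpha=2/3$. □

***Proof of Theorem 2.3.*** We use the framework of the proof of Theorem 2.2, together with the quadratic-character construction of almost independent signs from [2].

Choose a prime $R\in[k/2,k]$, and let $\chi$ be the Legendre symbol modulo $R$. Consider two laws for signs $\sigma_1,\dots,\sigma_{R-1}$.

Under the first law, the signs are uniform among all vectors with sum zero. For $2\le b\le r$, any $b$ given signs all equal a prescribed value with probability
$$\prod_{i=0}^{b-1}\frac{(R-1)/2-i}{R-1-i}\le2^{-b}(1-1/R).$$

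Under the second law, choose $\Theta$ uniformly from $\{1,\dots,R\}$ and put $\sigma_y=\chi(y+\Theta)$, replacing a zero by an independent fair sign. Each $\sigma_y$ is centred. Weil's bound [15, Theorem 5.41] states, for a nonempty set $S$ of distinct residues, that
$$\Big|\sum_{t\bmod R}\chi\Big(\prod_{y\in S}(y+t)\Big)\Big|\le(|S|-1)\sqrt R.$$
Expanding $\prod_y(1\pm\sigma_y)/2$ shows that $b\le r$ given signs all equal a prescribed value with probability at most $2^{-b}+rR^{-1/2}$.

Use the second law with probability $\pi=2^{-r-1}r^{-1}R^{-1/2}$, and the first law otherwise. Under this mixture, the probability just considered is at most
$$2^{-b}-(1-\pi)2^{-b}R^{-1}+\pi rR^{-1/2}\le2^{-b}.$$
For fair signs these are exactly the nontrivial orthant inequalities. Hence any $r$ of the signs are NOD.

Take $W=\lfloor\nu/(8k)\rfloor$ units, each with a core of $R-1$ consecutive pairs. In each core, the first entries of the pairs form an independent copy of the mixture. All other errors are independent fair signs. Any $r$ errors are then NOD, because orthant probabilities factor across independent groups.

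For $n=\nu+(u-1)R+t$, with $1\le u\le W$ and $1\le t\le R$, apply Lemma 3.4 to the $u$th unit alone. As the admissible set, take the union of the pairs $y$ with $\chi(y+t)=1$; it has $R-1$ or $R-3$ elements. All these sample sizes lie in $(\nu,2\nu]$.

Since $\beta\ge1/3$,
$$W\pi\ge c\nu^{\beta-\alpha/2}\ge c.$$
With probability bounded away from zero, some core $u$ therefore uses the second law. At the sample size corresponding to $(u,\Theta_u)$, all selected first entries equal $1$. They contribute at least a positive constant to $D_n(x_0)$.

Condition on all first entries and auxiliary variables, and choose the first such core. The remaining contribution is conditionally symmetric. This proves (4.13) with $\rho=0$, and hence the theorem. □
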